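# Copy-Optimal and Fast Learning of the Paired-Magic Orbit in an Adaptive Frame

Claude

*Autonomous unpublished manuscript*

We prove that the Gaussian orbit of the paired-magic state on $n$ fermionic modes, the family behind fermion sampling, can be learned within trace distance $\epsilon$ in polynomial time from $O(n^2\log^2n+n^2/\epsilon^2)$ copies. The learner measures batches of target copies collectively and needs no reference preparations. Its cost is optimal among all measurements for $\epsilon\le1/\log n$; the previous polynomial-time learner used $\Theta(n^6/\epsilon^2)$ copies. We also treat a learner that reads one quartic Majorana sign per copy but may rotate its frame. Frames chosen in advance still require $\Omega(n^6/\epsilon^2)$ copies. Frames chosen from earlier outcomes need only $n^4\operatorname{polylog}n+O(n^4/\epsilon^2)$, and every learner that extracts one bit per copy needs $\Omega(n^4/\epsilon^2)$.

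## I. Introduction

A Gaussian circuit on $n$ fermionic modes has $O(n^2)$ angles. When its input is Gaussian, the output can be learned from a number of copies proportional to this parameter count [5]. Fermion sampling [2] feeds the same circuit with $n/4$ non-Gaussian blocks. The output has no further unknown parameters, but its covariance vanishes, and it lies beyond methods for states with few non-Gaussian gates [4].

Heo, Shin and Oh [3] learned such states in polynomial time when the circuit conserves particle number. Amidi, Asadian and Moosavian [1] allowed every Gaussian circuit. Their learner reads one quartic sign per copy in a fixed Majorana basis and uses $\Theta(n^6/\epsilon^2)$ copies. They proved that choosing the quartets adaptively cannot improve this order. For unrestricted measurements their lower bound is $\Omega(n^2/\epsilon^2)$. They attain that smaller rate for a different family of inputs, with the help of reference states sent through the unknown circuit.

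General results leave the factor $n^4$ unexplained. A search over circuits needs only $\widetilde O(n^2/\epsilon^2)$ copies but takes exponential time [6]. Efficient shadow tomography [7] estimates every quartic mean within $1/n$ from $\widetilde O(n^2)$ copies. In a generic frame, however, a typical quartic mean has size $n^{-3/2}$.

We ask what happens when the learner adapts its *frame*, and not only its choice of quartet. With one sign per copy, this saves a factor $n^2$. Collective readout saves the remaining $n^2$. Both rates are optimal up to an additive term for finding the blocks, and both learners run in polynomial time. Neither estimates the table of quartic means. Each measures only the contractions of that table which its next step requires.

Section II defines the task and the measurements, and Section III gives the two theorems and the procedures. The appendices contain the proofs.

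## II. Setting and access

### A. Setting

*Target states.* Let $n=4B$ and $d=2n$. Write $\gamma_1,\dots,\gamma_d$ for the Majorana operators and $\gamma(u)=\sum_pu_p\gamma_p$. The Gaussian circuit $U_R$ satisfies $U_R^\dagger\gamma_pU_R=\sum_qR_{pq}\gamma_q$. For an unknown $R\in SO(d)$, the target is

$$
\psi=U_R\Omega,\qquad \Omega=\omega^{\otimes B},\qquad \omega=\frac{|1100\rangle+|0011\rangle}{\sqrt2}.
$$

*Accuracy and computation.* Fix $0<\epsilon\le1/2$. A learner returns $\hat R\in SO(d)$. For every $R$, the state $U_{\hat R}\Omega$ must be within trace distance $\epsilon$ of $\psi$ with probability at least $7/8$. Copy bounds hold on every run. Gates are ideal. Classical time counts real-arithmetic operations, as in [1, Theorem 2], with Gaussian sampling and spectral decompositions available at polynomial cost.

### B. Access models

Every model supplies target copies only. Measurements may depend on earlier outcomes unless stated otherwise.

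*Collective readout.* The learner applies a quantum circuit to a batch of copies and ancillas, and then measures.

*Occupation readout.* The learner applies a Gaussian circuit to one copy and reads every mode.

*One-bit readout.* Each copy undergoes an arbitrary two-outcome measurement and is discarded.

*Rotated quartic readout.* Each copy yields the sign of $\gamma(u_1)\gamma(u_2)\gamma(u_3)\gamma(u_4)$ for chosen orthonormal vectors $u_i$. This is a Gaussian rotation followed by the measurement of [1], and it is a case of one-bit readout.

## III. Results

### A. Collective learning from target copies

**Theorem 1 (Copy-optimal learning in polynomial time).** *With collective readout, the orbit can be learned from*

$$
N=O\!\left(n^2\log^2n+\frac{n^2}{\epsilon^2}\right)
$$

*copies, with gate count and classical time polynomial in $n$ and $1/\epsilon$. With occupation readout, $O(n^3\log^2n+n^3/\epsilon^2)$ copies and polynomial time suffice.*

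Every learner needs $\Omega(n^2/\epsilon^2)$ copies, even with collective measurements and unlimited computation [1, Lemma B.11]. The collective learner therefore has the optimal order $\Theta(n^2/\epsilon^2)$ whenever $\epsilon\le1/\log n$.

### B. One sign per copy

**Theorem 2 (The value of an adaptive frame).**

*(a) With rotated quartic readout, the orbit can be learned in polynomial time from $O(n^4\log^Cn+n^4/\epsilon^2)$ copies, for a universal constant $C$.*

*(b) For $n\ge8$, every learner with one-bit readout needs at least $n^4/(32\epsilon^2)$ copies.*

*(c) For $n\ge8$, every learner with rotated quartic readout whose vectors are chosen independently of the outcomes needs $\Omega(n^6/\epsilon^2)$ copies. The vectors may be random and may differ on every copy.*

At high accuracy a rotated quartic sign is thus as useful as any other bit, up to a constant. Part (c) covers the random and multiple frames that [1, Lemma B.10] excludes.

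| Readout | Sufficient order, polynomial time | Necessary order |
|---|---|---|
| Quartic, frames fixed in advance | $n^6/\epsilon^2$ [1] | $n^6/\epsilon^2$ |
| Quartic, adaptive frames | $n^4\log^Cn+n^4/\epsilon^2$ | $n^4/\epsilon^2$ |
| Occupation | $n^3\log^2n+n^3/\epsilon^2$ | $n^2/\epsilon^2$ [1] |
| Collective | $n^2\log^2n+n^2/\epsilon^2$ | $n^2/\epsilon^2$ [1] |

### C. Learning procedures

The rotation $R$ splits $\mathbb R^d$ into $B$ hidden eight-dimensional blocks. The quartic means define a linear map $Q$ on skew matrices, and its range consists of the block-diagonal ones.

*Collective learner.*

1. **Project.** Apply $Q$ to a random skew matrix $O(\log n)$ times. To compute $QA$, measure some normal modes of $A$ on each copy. Weighted by the outcomes, the covariance of the remaining modes is proportional to $QA$. One collective measurement reads all its entries.
2. **Label.** The result is nearly block diagonal, with one random singular value per block. Thresholding gives each block a random bit. After $O(\log n)$ repetitions these bits identify the blocks.
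3. **Refine.** Measure the quartics with three indices in one estimated block, and update the frame. Repeat with growing batches.

*Quartic-sign learner.* Replace steps 1 and 2 by a binary tree whose nodes are pairs of vectors concentrated on a set of blocks. A spectral filter splits that set between two children. The cost of a split is roughly proportional to the number of blocks involved, so a whole level costs about as much as the root.

Step 1 is a noisy power method in the sense of Hardt and Price [10]; adaptive power methods also appear in polynomial bandit problems [11]. Its measurement uses the pointer coupling of Arthurs and Kelly [8] with the Fourier readout of Jordan [9]. Related weak measurements underlie [7]. The contraction in step 3 is adapted from [1, Section B.3].

## IV. Scope and interpretation

The additive terms pay for locating the blocks. We do not know whether their logarithms are necessary, so at constant $\epsilon$ the adaptive quartic and collective rates are optimal only up to those factors. For occupation readout a factor of order $n$ remains between the bounds.

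The collective measurement uses Gaussian rotations controlled by qubit registers and is not itself Gaussian. The constants are large, and no numerical or device-noise claim is made. The results concern the paired input, not the unknown disjoint-branch inputs of [1, 3].

## V. Discussion

At high accuracy, $n/4$ magic blocks in a hidden frame can be learned efficiently from the same order of copies as a Gaussian state. Their covariance vanishes only on average over the outcomes of a partial measurement. Conditioned on those outcomes, it gives a chosen contraction of the quartic tensor. It remains open whether single-copy Gaussian measurements can reach the rate of Theorem 1 in polynomial time.

## References

[1] E. Amidi, A. Asadian and A. H. Moosavian, Copy-optimal and fast learning of structured fermionic states under general quadratic evolution, arXiv:2610.08723, version 3.

[2] M. Oszmaniec, N. Dangniam, M. E. S. Morales and Z. Zimborás, *PRX Quantum* **3**, 020328 (2022).

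[3] J. Heo, M. Shin and C. Oh, Efficient learning of fermionic magic states under free-fermion evolution, arXiv:2609.39372.

[4] A. A. Mele and Y. Herasymenko, *PRX Quantum* **6**, 010319 (2025).

[5] S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter and F. Witteveen, Optimal tomography of bosonic and fermionic Gaussian states, arXiv:2607.11847.

[6] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, *PRX Quantum* **5**, 040306 (2024).

[7] D. Li, The one and the many: polynomial-time shadow tomography, arXiv:2612.32995.

[8] E. Arthurs and J. L. Kelly, *Bell Syst. Tech. J.* **44**, 725 (1965).

[9] S. P. Jordan, *Phys. Rev. Lett.* **95**, 050501 (2005).

[10] M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, NeurIPS (2014).

[11] B. Huang et al., Optimal gradient-based algorithms for non-concave bandit optimization, NeurIPS (2021).

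[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[13] J. A. Tropp, *Found. Comput. Math.* **12**, 389 (2012).

[14] R. D. Gill and B. Y. Levit, *Bernoulli* **1**, 59 (1995).

[15] D. A. Salamon and T. Walpuski, Notes on the octonions, arXiv:1005.2820.

## Appendix A. The quartic form

*Conventions.* The universal constant $C$ may change between lines. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For skew matrices and alternating forms, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ use the entries with increasing indices, so $|A|^2=\|A\|_F^2/2$. Put $\operatorname{rms}X=(\mathbb E|X|^2)^{1/2}$ and $u\wedge v=uv^{\mathsf T}-vu^{\mathsf T}$. The form $Z\circ S$ applies $S$ to each argument of $Z$.

For real skew $A$ let $H_A=i\sum_{p<q}A_{pq}\gamma_p\gamma_q$. Then

$$
\|H_A\|=\tfrac12\|A\|_1,\qquad U_{\exp A}=e^{-iH_A/2},\qquad U_S^\dagger H_AU_S=H_{S^{\mathsf T}AS}.
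$$

The covariance of a state $\sigma$ is defined by $\operatorname{Tr}(\sigma H_A)=\langle\Gamma(\sigma),A\rangle$ and satisfies $\|\Gamma(\sigma)\|\le1$.

Write $R=[R_1,\dots,R_B]$ in groups of eight columns, and put $P_b=R_bR_b^{\mathsf T}$. Let $T$ be the alternating form equal to $\langle\psi|\gamma(u_1)\cdots\gamma(u_4)|\psi\rangle$ on orthonormal vectors. Let $\varphi$ be the corresponding form of $\omega$ on $\mathbb R^8$. Define

$$
(QA)_{rs}=\sum_{p<q}A_{pq}T(e_p,e_q,e_r,e_s).
$$

We use five facts from [1, Appendix A, Lemma B.1 and Section B.3].

- **(F1)** Products of one, two or three distinct Majoranas have zero mean in $\omega$. Moreover $|\varphi|^2=14$ and $T=\sum_b\varphi\circ R_b^{\mathsf T}$.
- **(F2)** On skew matrices supported in block $b$, the symmetric map $Q$ has eigenvalue $-3$ on a seven-dimensional space $\mathcal E_b$ and eigenvalue $1$ on its complement. It annihilates matrices joining different blocks.
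- **(F3)** The $8\times56$ matrix $\Phi$ with columns $\varphi(e_i,e_j,e_l,\cdot)$, $i<j<l$, satisfies $\Phi\Phi^{\mathsf T}=7I$.
- **(F4)** On the whole Fock space, $BI-\frac1{14}\sum_{|J|=4}T_J\gamma_J\succeq I-|\psi\rangle\langle\psi|$, where $\gamma_J$ is the ordered product. Hence, if $R'\in O(d)$ and $U_{R'}\Omega$ has form $T'$, then $1-|\langle\psi|U_{R'}\Omega\rangle|^2\le|T-T'|^2/28$.
- **(F5)** Given a four-form $z$ on $\mathbb R^8$, a minimizer of $|z-\varphi\circ O|$ over $O\in O(8)$ can be computed at constant cost. In each orientation this is the top-eigenvector problem solved by the local decoder of [1].

Parts (a) and (b) below are classical properties of the Cayley form [15]. We include short proofs.

**Lemma A.1 (Block identities).**

*(a) If $A\in\mathcal E_b$, then $A^{\mathsf T}A=|A|^2P_b/4$.*

*(b) Put $a_b=|P_bu\wedge P_bv|$. Then $Q(u\wedge v)=\sum_ba_bJ_b$. For $a_b>0$, the skew matrix $J_b$ is an isometry on the six-dimensional complement of $P_bu,P_bv$ in block $b$, and is zero on the orthogonal complement of that space.*

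*(c) $\|(H_AH_V+H_VH_A)\psi\|\le C|A||V|$ for all skew $A,V$.*

*(d) If $Z$ lies in the $O(d)$-orbit of $T$, then $|Z\circ S-Z\circ S'|\le C\|S-S'\|_F$ for $S,S'\in O(d)$.*

*Proof.* Anticommutation gives

$$
\tfrac12(H_AH_V+H_VH_A)=\langle A,V\rangle I-\sum_{|J|=4}(A\wedge V)_J\gamma_J. \tag{A.1}
$$

Its mean in $\psi$ is $\langle A,(I-Q)V\rangle$, and $|A\wedge V|\le\sqrt6|A||V|$.

(a) Let $\lambda_1,\dots,\lambda_4\ge0$ be the normal-form values of $A$. By (F2),

$$
4\sum_j\lambda_j^2=\langle H_A^2\rangle\le\|H_A\|^2=\Big(\sum_j\lambda_j\Big)^2 .
$$

Equality must hold in Cauchy–Schwarz, so every $\lambda_j$ equals $|A|/2$.

(b) By (F2) it suffices to treat orthonormal $u,v$ in block $b$. The matrix $J_b=Q(u\wedge v)$ annihilates $u$ and $v$ by alternation. Also $u\wedge v-J_b\in\mathcal E_b$. By (a), its eight singular values are equal, and two of them are $1$.

(c) Take $R=I$. By (F1), the vector $(\gamma_J-T_J)\Omega$ is orthogonal to $\omega$ in every block that $J$ meets, and equals $\omega$ in the other blocks. Vectors with different sets of blocks are therefore orthogonal. Each has norm at most one, and at most $\binom{32}4$ quartets share a set of blocks. Thus the variance of (A.1) is at most $C|A\wedge V|^2$. Its mean has modulus at most $4|A||V|$.

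(d) Replace $S$ by $S'$ in one argument at a time. By (F3), contracting $Z$ with itself over three arguments gives a fixed multiple of $I_d$. Each of the four differences therefore has tensor norm $C\|S-S'\|_F$. ∎

## Appendix B. Measuring contractions

The learners use two kinds of query. Each has an integer *level* $K\ge d^2$ and consumes fresh copies.

- A **pair query** takes a skew $A$ and returns a skew $Y$ with $\mathbb E\langle V,Y-QA\rangle^2\le C|A|^2|V|^2/K$ for every fixed skew $V$ of rank at most eight.
- A **triple query** takes $q=[q_1,\dots,q_B]\in O(d)$. It estimates all values of $T$ on three columns of one $q_b$ and a fourth column of $q$, each with mean squared error at most $C/K$.

The pair guarantee includes directions $V$ unknown to the learner. We will apply it inside the hidden blocks.

**Lemma B.1 (Weighted covariance).** *Suppose we receive $K\ge d^2$ independent, identically distributed triples $(z,L,\sigma)$. Here $\sigma$ is an $n$-mode state, $z$ is a known real number, and $L$ is a known $d\times d'$ matrix. Assume $d'\le2d$, $\|L\|\le1$, $|z|\le d$ and $\mathbb E|z|^3\le C$. Put $\bar\Gamma=\mathbb E[zL^{\mathsf T}\Gamma(\sigma)L]$. A circuit of size polynomial in $K$ returns a skew $Y$ such that, for every skew $V$,*

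$$
\mathbb E\langle V,Y-\bar\Gamma\rangle^2\le C\|V\|_1^2/K .
$$

*Proof.* *Pointers.* Put $s=K^{-1/2}$. Let $M$ be the least power of two with $M\ge K^3$, and put $h=s/M$. For each pair $j$ of indices in $\{1,\dots,d'\}$, take a cyclic register with basis $\theta_j\in h\mathbb Z\cap[-2s,2s)$. Prepare it with amplitudes $f(\theta_j)\propto\max(0,s-|\theta_j|)$. Direct summation gives $\|f(\cdot+h)-f\|\le\sqrt3/M$.

Regard $\theta$ as a skew matrix and put $F(\theta)=\prod_jf(\theta_j)$. Controlled on $\theta$, apply $U_{\exp X}$ to each state, with its own $X=zL\theta L^{\mathsf T}$. Let $\nabla_j$ be the central difference of step $h$ in register $j$. The operators $Y_j=2i\nabla_j/K$ are Hermitian and commute. Measure them by Fourier transforms to obtain $Y$.

*Pointer error.* Fix the classical labels $z,L$ and purify the states. After the coupling, the joint vector is $F(\theta)\chi(\theta)$, where $\|\chi(\theta)\|=1$. Since $\|\partial_j\chi\|\le Kd/2$ and $\|\partial_j^2\chi\|\le(Kd/2)^2$, Taylor's formula gives

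$$
\nabla_j(F\chi)=(\nabla_jF)\chi+F\partial_j\chi+r_j,\qquad\|r_j\|\le(Kd)^2/M. \tag{B.1}
$$

Wraparound plays no role, because $F$ vanishes near the ends of each register.

Put $\mu=\langle V,\bar\Gamma\rangle$. The required mean square is $\|(\sum_jV_jY_j-\mu)F\chi\|^2$, averaged over the labels. The vectors $\nabla_jF$ are orthogonal and have norm at most $\sqrt3/s$. The first term of (B.1) thus contributes norm at most $2\sqrt3|V|/\sqrt K$. The last contributes at most $C|V|/\sqrt K$, since $\sum_j|V_j|\le2d|V|$.

*Sampling error.* Put $W=zLVL^{\mathsf T}$ and $W_X=\int_0^1e^{-tX}We^{tX}dt$. Differentiation in the direction $V$ gives

$$
2i\,\partial_VU_{\exp X}=U_{\exp X}H_{W_X}.
$$

For fixed $\theta$, measuring $H_{W_X}$ on each input would give independent, identically distributed numbers. They are bounded by $|z|\|V\|_1/2$ and have mean $\mu_\theta=\mathbb E\langle\Gamma(\sigma),W_X\rangle$. The middle term of (B.1), together with $-\mu F\chi$, therefore has mean squared norm at most

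$$
C\|V\|_1^2/K+\mathbb E_\theta(\mu_\theta-\mu)^2 .
$$

Here $\theta$ has law $F^2$. Its coordinates are independent, centered and bounded by $s$.

*Disturbance.* The remainder $W_X-W-\frac12[W,X]$ has trace norm at most $\|X\|^2\|W\|_1$. Hence

$$
\mu_\theta-\mu=\langle G,\theta\rangle+O(\|\theta\|^2\|V\|_1),
$$

where $\langle G,\theta\rangle=\frac12\mathbb E\langle\Gamma(\sigma),[W,X]\rangle$. From $\|\Gamma(\sigma)\|\le1$ we get $|G|\le|V|\,\mathbb Ez^2$. The linear term has mean square at most $Cs^2|V|^2$. The norm bound for matrices with independent subgaussian entries [12, Section 4.4] gives

$$
\mathbb E_\theta\|\theta\|^4\le Cs^4d^2\le C/K .
$$

This proves the error bound.

*Implementation.* Each register has polynomial dimension. The coupling Hamiltonian is a sum of polynomially many terms $\theta_j\otimes i\gamma_p\gamma_q$ with polynomially bounded coefficients. A product formula implements it to any inverse-polynomial error with controlled plane rotations. Since $|Y_j|\le2/(Kh)$, a sufficiently small such error preserves the bound. ∎

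**Lemma B.2 (Cost of a query).** *Either query at level $K$ costs $O(K)$ copies with collective readout and $O(nK)$ with occupation readout. A triple query costs $O(n^2K)$ copies with rotated quartic readout.*

*Proof.* *Pair query.* Scale to $|A|=1$ and choose a basis with $A=\sum_ja_je_{2j-1}\wedge e_{2j}$. On each copy, mark each axis as kept with probability $1/2$, independently. Let $L$ project onto the kept axes. Let $S$ index the planes with neither axis kept, and let $A_S$ be the part of $A$ on these planes. For $j\in S$, measure $i\gamma_{2j-1}\gamma_{2j}$ with outcome $y_j$. Put $z=\sum_{j\in S}a_jy_j$, and let $\sigma$ be the resulting state.

The number $z$ is the measured value of $H_{A_S}$. So $|z|\le\sqrt n$, and $\mathbb Ez^4\le C$ by Lemma A.1(c). A bilinear on kept axes commutes with the measurement. For a plane $j$ disjoint from $\{p,q\}$, the probability that $j\in S$ and both $p,q$ are kept is $1/16$. The other planes contribute nothing to $(QA)_{pq}$. Hence

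$$
\bar\Gamma=-QA/16 .
$$

Apply Lemma B.1, using $\|V\|_1\le4|V|$ for rank at most eight.

*Triple query.* Work in the basis $q$ and fix one of the 56 position triples $i<j<l$. On each copy, activate each group $b$ independently with probability $1/2$. In every active group measure $i\gamma_{b,i}\gamma_{b,j}$, with outcome $y_b$. Keep all axes except $(b,i),(b,j),(b,l)$ in active groups.

Take $z=1$ and $d'=d+B$. Column $a\le d$ of $L$ is $e_a$ if $a$ is kept. Column $d+b$ is $y_be_{b,l}$ if $b$ is active. The other columns vanish. For $a$ outside the triple of group $b$,

$$
\bar\Gamma_{d+b,a}=-\pi_{ba}\,T(e_{b,i},e_{b,j},e_{b,l},e_a),
$$

where $\pi_{ba}\in\{1/4,1/2\}$ is the known probability that $b$ is active and $a$ is kept. Apply Lemma B.1 to each position triple.

*Occupation readout.* One Gaussian circuit and one readout measure any family of disjoint bilinears. For a pair query, partition all index pairs into $d-1$ perfect matchings and spend $K$ copies on each. Along with the planes in $S$, measure each matching edge $e$ whose ends are kept. Record $-16zy_e$ there and zero on the other edges. This is unbiased. By Lemma A.1(c), its pairing with $V$ has second moment at most $C\sum_eV_e^2$, summed over that matching. Adding the variances of the independent batches gives the guarantee.

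For a triple query, partition the pairs $(b,a)$ into $d$ classes by $a-b \bmod d$. Within a class, the bilinears $i\gamma_{b,l}\gamma_a$ with $b$ active and $a$ kept are disjoint. Multiplying their outcomes by $-y_b/\pi_{ba}$, and recording zero otherwise, gives bounded unbiased estimates.

*Quartic readout.* A triple query asks for $O(n^2)$ quartic means. Spend $K$ copies on each. ∎

## Appendix C. Locating the blocks with pair queries

Call symmetric matrices $S_1^0,\dots,S_B^0$ *$\eta$-locators* if $\|S_b^0-P_b\|_F\le\eta$ for all $b$, after relabelling. Let $\Pi$ project onto $\bigoplus_b\mathcal E_b$.

**Lemma C.1 (Noisy projection).** *Fix $\alpha>0$ and let $A_0$ be a standard Gaussian skew matrix. Then $O_\alpha(\log d)$ pair queries at level $O_\alpha(d^2)$ produce $A$ with $\mathbb E|A-\Pi A_0|^2\le\alpha^2B$.*

*Proof.* Put $m=\binom d2$, $p=\sqrt{7B}$ and $\rho=p/\sqrt m\le1/2$. Let $A_{j+1}$ be $-1/3$ times the answer to the query $A_j$, and write $A_{j+1}=-QA_j/3+\xi_j$. By (F2), $Q$ has an orthonormal eigenbasis of matrices of rank at most eight. Sum the query guarantee over this basis, and separately over its $7B$ members in the range of $\Pi$. For $0<\beta\le1/16$, level $O(m/\beta^2)$ gives

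$$
\operatorname{rms}\xi_j\le\beta\operatorname{rms}A_j,\qquad\operatorname{rms}\Pi\xi_j\le\beta\rho\operatorname{rms}A_j .
$$

Put $y_j=\operatorname{rms}(I-\Pi)A_j$ and $x_j=\operatorname{rms}\Pi(A_j-A_0)$. Then

$$
y_{j+1}\le y_j/3+\beta(y_j+x_j+p),\qquad x_{j+1}\le x_j+\beta\rho(y_j+x_j+p).
$$

Take $J=\lceil\log_2(1/(\beta\rho))\rceil$, so that $\rho J\le\log_2(1/\beta)$. For $j\le J$, as long as the earlier $x_i$ are at most $p$, the recursions give

$$
y_j\le2^{-j}\sqrt m+4\beta p,\qquad x_j\le\beta\rho(2\sqrt m+3pJ)\le4\beta p\log_2(1/\beta)\le p .
$$

This closes the induction. Thus $x_J+y_J\le Cp\beta\log(1/\beta)$, which is at most $\alpha\sqrt B$ for small $\beta$. ∎

**Lemma C.2 (Random labels).** *Fix $0<\eta\le1/4$. With probability at least $63/64$, $O_\eta(\log^2d)$ pair queries at level $O_\eta(d^2)$ produce $\eta$-locators in polynomial time.*

*Proof.* *One bit per block.* By Lemma A.1(a), $G=\Pi A_0$ has one singular value on each block. These values are independent, with law $\chi_7/2$. Let $\kappa$ be its median. Put $g(x)=1$ for $|x|>\kappa$ and $g(x)=-1$ otherwise. Then

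$$
D=g(iG)=\sum_bc_bP_b
$$

with independent uniform signs $c_b$. From the output $A$ of Lemma C.1, compute the real symmetric matrix $\hat D=g(iA)$.

Let $(\lambda_i,u_i)$ and $(\lambda'_j,v_j)$ be the eigenpairs of $iA$ and $iG$. For $\tau>0$,

$$
\begin{aligned}
\|\hat D-D\|_F^2&=\sum_{i,j}|g(\lambda_i)-g(\lambda'_j)|^2|\langle u_i,v_j\rangle|^2\\
&\le4\,\#\{j:\big||\lambda'_j|-\kappa\big|\le\tau\}+4\tau^{-2}\|A-G\|_F^2 .
\end{aligned}
$$

The expectation is at most $C(\tau+\alpha^2/\tau^2)B$. For any fixed $\mu>0$, suitable $\tau$ and $\alpha$ make it at most $\mu B$.

*Spreading the error.* Draw a Haar-random $O\in SO(d)$, run this procedure on $U_O\psi$, and conjugate its output back by $O$. Keep the names $\hat D,D$ for the conjugated matrices, and put $\Delta=\hat D-D$.

If $S\in SO(d)$ fixes $\psi$ up to phase, replacing $O$ by $OS$ changes neither the Haar law nor the measured state. So $\Delta$ and $S^{\mathsf T}\Delta S$ have the same law. By (F1) and (F4), this applies to each $I-2P_b$ and to permutations of the blocks. Hence $\mathbb E\Delta^2$ is block diagonal, and its blocks have equal trace. It follows that

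$$
\mathbb E\Delta^2\preceq\mu I .
$$

*Repetition.* Make $r=\lceil4\log_2d\rceil$ independent runs. Block $b$ receives a label $\mathbf c_b\in\{\pm1\}^r$. By Hoeffding's inequality, two labels differ in fewer than $r/16$ places with probability at most $2^{-r/2}$. So all pairs satisfy $|\mathbf c_b-\mathbf c_{b'}|\ge\sqrt r/2$, except with probability $1/128$.

Put $t=\eta/32$. Since $0\preceq\Delta_k^2\preceq4I$, the matrix Chernoff bound [13, Theorem 1.1] gives

$$
\mathbb P\Big\{\Big\|\sum_k\Delta_k^2\Big\|>t^2r\Big\}\le d\,(e\mu/t^2)^{t^2r/4}\le d\,2^{-r}\le d^{-3}
$$

for a sufficiently small constant $\mu$. Assume that neither failure occurs.

*Decoding.* For each of the $O(d^4)$ words $\mathbf c\in\{\pm1\}^r$, stack the matrices $(\hat D_k-c_kI)/\sqrt r$ into $\hat M(\mathbf c)$. Define $M(\mathbf c)$ likewise from the $D_k$. Then

$$
\|\hat M(\mathbf c)-M(\mathbf c)\|\le t,\qquad M(\mathbf c)^{\mathsf T}M(\mathbf c)=\sum_b\frac{|\mathbf c-\mathbf c_b|^2}{r}P_b .
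$$

Accept $\mathbf c$ if the eight smallest singular values of $\hat M(\mathbf c)$ are at most $t$. Let $\hat P$ project onto the corresponding right singular vectors. Every true label is accepted.

An accepted word is within $2t\sqrt r$ of some $\mathbf c_b$, and hence at least $\sqrt r/4$ from every other label. A unit vector $v$ in the range of $\hat P$ has $|M(\mathbf c)v|\le2t$, so $|(I-P_b)v|\le8t$. Thus $\|\hat P-P_b\|_F\le32t=\eta$. Distinct true projectors are at Frobenius distance $4$. Discarding candidates within distance $1$ of an earlier one leaves exactly one per block. ∎

## Appendix D. Refinement

**Lemma D.1 (From locators to the state).** *There is a universal $0<\eta\le1/4$ with the following property. Given $\eta$-locators, triple queries whose levels sum to $O(n^2\log n+n^2/\epsilon^2)$ yield trace error at most $\epsilon$, with probability at least $15/16$ and in polynomial time.*

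*Proof.* Let $\mathcal B_b$ be the Frobenius ball of symmetric matrices with centre $S_b^0$ and radius $\eta$. It contains $P_b$. We maintain $S_b\in\mathcal B_b$, starting from $S_b^0$, and put $E^2=\sum_b\|S_b-P_b\|_F^2$.

*An orthogonal frame.* Let $U_b$ consist of the top eight eigenvectors of $S_b$. Since $U_bU_b^{\mathsf T}$ is a nearest rank-eight projector to $S_b$, principal angles give $O_b\in O(8)$ with

$$
\|U_b-R_bO_b\|_F\le\|U_bU_b^{\mathsf T}-P_b\|_F\le2\|S_b-P_b\|_F .
$$

Let $q$ be a nearest orthogonal matrix to $[U_1,\dots,U_B]$. Put $R'=[R_1O_1,\dots,R_BO_B]$ and $\delta_b=\|q_b-R_bO_b\|_F$. Then

$$
\sum_b\delta_b^2=\|q-R'\|_F^2\le16E^2. \tag{D.1}
$$

*A quadratically accurate update.* Let $V_b$ be the $d\times56$ matrix with columns $T(q_{b,i},q_{b,j},q_{b,l},\cdot)$. With $W_c=R_c^{\mathsf T}q_b$, (F1) gives

$$
V_b=\sum_cR_c\Phi\,(\wedge^3W_c),\qquad\sum_cW_c^{\mathsf T}W_c=I_8,\qquad\sum_{c\ne b}\|W_c\|_F^2\le\min(8,\delta_b^2).
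$$

The terms with $c\ne b$ have total norm at most $C\min(1,\delta_b^2)$. The squared singular values of $W_b$ lie in $[1-\delta_b^2,1]$, so $(\wedge^3W_b)(\wedge^3W_b)^{\mathsf T}$ is within $3\delta_b^2$ of $I$. By (F3),

$$
\|V_b\|_F\le C,\qquad\|V_bV_b^{\mathsf T}/7-P_b\|_F\le C\delta_b^2 .
$$

A triple query at level $K$ gives estimates $\hat V_b$ whose errors $\nu_b=\|\hat V_b-V_b\|_F$ satisfy $\mathbb E\sum_b\nu_b^2\le Cd^2/K$. Let $S_b^+$ be the nearest point of $\mathcal B_b$ to $\hat V_b\hat V_b^{\mathsf T}/7$. Projection onto this ball cannot increase the distance to $P_b$. Hence

$$
\|S_b^+-P_b\|_F\le\min\{2\eta,\;C(\delta_b^2+\nu_b+\nu_b^2)\}\le C(\sqrt\eta\,\delta_b+\nu_b).
$$

This holds even if orthogonalization has made some $\delta_b$ large. By (D.1), a small universal $\eta$ gives

$$
\operatorname{rms}E^+\le\tfrac14\operatorname{rms}E+Cd/\sqrt K .
$$

Initially $E\le\sqrt B$. In round $j\ge0$ use $K_j=d^2\lceil4^j/B\rceil$. Induction gives $\operatorname{rms}E_j\le C2^{-j}\sqrt B$. Let $J$ be the first index with $2^{-J}\sqrt B\le c\epsilon$, for a small constant $c$. Then $\sum_{j\le J}K_j=O(n^2\log n+n^2/\epsilon^2)$.

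*The state inside each block.* The query in round $J$ includes estimates $\hat z_b$ of $T\circ q_b=\sum_c\varphi\circ W_c$. Since $\|W_b-O_b\|_F\le\delta_b$, the bounds above give $|\hat z_b-\varphi\circ O_b|\le C(\delta_b+\nu_b)$. Use (F5) to find a nearest form $\varphi\circ\hat O_b$. Its error is at most twice as large.

Put $\hat R=[q_1\hat O_1^{\mathsf T},\dots,q_B\hat O_B^{\mathsf T}]$. Let $Z$ and $\hat Z$ be the direct sums of the forms $\varphi\circ O_b$ and $\varphi\circ\hat O_b$. The true and estimated forms are $T=Z\circ R'^{\mathsf T}$ and $\hat T=\hat Z\circ q^{\mathsf T}$. By Lemma A.1(d),

$$
|\hat T-T|\le|\hat Z-Z|+C\|q-R'\|_F,\qquad\operatorname{rms}(\hat T-T)\le Cc\,\epsilon .
$$

For small $c$, (F4) and Markov's inequality give infidelity at most $\epsilon^2$ with probability at least $15/16$. On this event $\det\hat R=1$, since an improper $\hat R$ prepares an odd state, orthogonal to $\psi$. Return $\hat R$ if it is proper and $I$ otherwise. ∎

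*Proof of Theorem 1.* Apply Lemma C.2, returning $I$ unless it gives exactly $B$ candidates. Then apply Lemma D.1. The failure probability is at most $1/64+1/16<1/8$. The levels sum to $O(n^2\log^2n+n^2/\epsilon^2)$, and Lemma B.2 converts this sum into both copy bounds. ∎

## Appendix E. Locating the blocks with quartic signs

Here $\widetilde O$ hides a fixed power of $\log d$.

**Lemma E.1 (A splitting tree).** *Fix $0<\eta\le1/4$. For all sufficiently large $d$, $\widetilde O(d^4)$ adaptive rotated quartic signs produce $\eta$-locators in polynomial time, with probability at least $63/64$.*

*Proof.* Choose a small constant $t$, depending on $\eta$, and large constants $C_1,C_2,C_3$. Put

$$
\ell=2\lceil C_1\log d\rceil,\qquad w=\frac1{C_2\ell},\qquad\Lambda=C_3\log d,\qquad\vartheta=\frac{tw}{16\Lambda},\qquad\delta=\frac\vartheta d .
$$

A node is a pair of vectors $(u,v)$. Its *size* is $s=|u|^2+|v|^2$. Block $b$ is *present* if $a_b=|P_bu\wedge P_bv|$ exceeds $w$. The learner knows $s$ but not the $a_b$. The root is a pair of standard Gaussian vectors. Every node of depth below $\ell$ and size above $w$ receives two children. On the event described below, all nodes satisfy $|P_bu|^2,|P_bv|^2\le\Lambda$, so $a_b\le\Lambda$ and $s\le2\Lambda B$.

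*Filters.* At each node draw $\tau$ uniformly from $[1,2]$. Put $k=\lceil\Lambda^4w^{-4}\log(1/\delta)\rceil$. For $a\in[0,\Lambda]$, let $\hat a=\Lambda\sqrt{\operatorname{Bin}(k,a^2/\Lambda^2)/k}$ and define

$$
p_-(a)=\mathbb P\{2w\le\hat a<\tau\},\qquad p_+(a)=\mathbb P\{\hat a\ge\tau\}.
$$

These are Bernstein polynomials in $a^2/\Lambda^2$. They vanish at zero and have sum at most one. Hoeffding's inequality gives

$$
\begin{aligned}
p_-+p_+&\le\delta\quad(a\le w),&p_-+p_+&\ge1-\delta\quad(a\ge3w),\\
p_+&\le\delta\quad(a\le\tau-w),&p_-&\le\delta\quad(a\ge\tau+w).
\end{aligned}\tag{E.1}
$$

Put $M=Q(u\wedge v)$. By Lemma A.1(b),

$$
F_\pm=p_\pm\big((M^{\mathsf T}M)^{1/2}\big)=\sum_bp_\pm(a_b)J_b^{\mathsf T}J_b .
$$

The child labelled $\pm$ is an estimate of $(F_\pm g,F_\pm g')$, with fresh standard Gaussian vectors $g,g'$.

*Applying a filter.* Put $X=-M^2/\Lambda^2$. For $0\le j\le k$, start with $x_j=g$ if the binomial value $j$ belongs to the event defining $p_\pm$, and with $x_j=0$ otherwise. Replace the list by the shorter list $x_j+X(x_{j+1}-x_j)$, and do this $k$ times. This is de Casteljau's recursion. It ends at $F_\pm g$ after $O(k^2)$ multiplications by $M$.

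Each coordinate $(Mx)_r=T(u,v,e_r,x)$ is a rotated quartic mean times a known factor of modulus at most $s|x|$. Use $\lceil s^2|x|^2/\sigma^2\rceil$ signs per coordinate, where

$$
\sigma^2=\frac{\vartheta^2\min(1,s/d)}{Ck^2\log d}.
$$

Given the past, the coordinate errors are independent, centered and $\sigma^2$-subgaussian. Since $0\preceq X\preceq I$, each error reaches any later $x_j$ through a fixed matrix of norm at most one. Martingale and Gaussian tail bounds now give, except with probability $d^{-10}$ per node,

$$
|P_bg|^2,\,|P_bg'|^2\le\Lambda/4,\qquad|P_b\xi|^2\le\vartheta^2\min(1,s/d) \tag{E.2}
$$

for every $b$ and the accumulated error $\xi$ of every computed $x_j$. We require the first bound of the root vectors too. All inputs to $M$ then have norm $\widetilde O(\sqrt d)$, so expanding the node costs $\widetilde O(sd^3)$ copies. In the analysis, we stop the process at the first violation of (E.2).

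*The children.* Fix a child and write $p_b$ for its filter value at $a_b$. Let $\alpha_b$ be the area spanned by the projections of $g,g'$ onto the support of $J_b$; if $a_b=0$, use any six-dimensional subspace of the block. The $\alpha_b$ are independent of one another and of the past. Their common law is a product of independent $\chi_6$ and $\chi_5$ variables, with a bounded density that is positive on $(0,\infty)$.

By (E.2), the child retains the bound $\Lambda$ on squared block norms, and its areas satisfy

$$
|a_b'-p_b^2\alpha_b|\le2\vartheta\sqrt\Lambda\le w/8. \tag{E.3}
$$

Thus $p_b\le\delta$ makes $b$ absent, while $p_b\ge1-2\delta$ gives $|a_b'-\alpha_b|\le w/2$. By (E.1), an absent block stays absent. If $\nu$ blocks are present at the parent, the sizes of its children obey

$$
s_-+s_+\le\Lambda(\nu+B\delta^2)+\vartheta^2s\le\Lambda\nu+s/2. \tag{E.4}
$$

*Cost of a tree.* A block can enter both children only if $|a_b-\tau|<w$, which has probability at most $2w$. The expected sum of $\nu$ over a level is therefore at most $B(1+2w)^\ell\le2B$. By (E.4), the expected sum of sizes over a level is at most $4\Lambda B$.

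With probability at least $0.99$, the total size is thus $\widetilde O(d)$. In that case there are $\widetilde O(d)$ nodes, and the tree costs $\widetilde O(d^4)$ copies. Abort any tree that would exceed these budgets. For large $d$, a violation of (E.2) before then has probability at most $0.01$.

*Isolating a block.* Fix $b$. From the root, follow the child on the same side of $\tau$ as $a_b$. Call the path broken if it meets a node with $a_b<3w$ or $|a_b-\tau|<w$. By (E.1), (E.3) and the bounded density, each level breaks it with probability at most $Cw$. This includes the root, where the Gaussian vectors have eight components in the block. For large $C_2$, the total probability is at most $0.1$.

Fix $c\ne b$ and condition on the history through the current threshold. At the next node, $\alpha_b$ is independent of $p_c^2\alpha_c$ and of the new threshold $\tau'$. With probability at least $1/2$, $|p_c^2\alpha_c-\tau'|\ge2w$. With a further constant probability, $\alpha_b$ lies in whichever of $[1/4,1/2]$ and $[3,4]$ is on the opposite side of $\tau'$. Then $c$ is absent from the following node on the path. Each level therefore removes $c$ with conditional probability at least a universal $c_0>0$. For large $C_1$, some other block survives to depth $\ell/2$ on an unbroken path with probability at most $B(1-c_0)^{\ell/2-1}\le0.1$.

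Once $b$ is alone, (E.4) reduces the size to at most $3\Lambda$ by depth $\ell-1$. At depth $\ell$, (E.1) and (E.2) bound the components of $u,v$ outside block $b$ by $\vartheta\sqrt\Lambda$. Hence $|u\wedge v|\le a_b+3\vartheta\Lambda$. Since $a_b\ge3w$, this leaf has $a_b/|u\wedge v|\ge1-t$.

*Testing the leaves.* At each node of depth $\ell$ with $u\wedge v\ne0$, put $A=u\wedge v/|u\wedge v|$. Estimate every entry of $QA$ from $O(d/t^2)$ signs. The resulting skew $Y$ satisfies $\|Y-QA\|\le t$, except with probability $e^{-d}$ [12, Section 4.4]. All these tests together cost $\widetilde O(d^4)$ copies. Accept the leaf if $\|Y\|\ge1-2t$.

By Lemma A.1(b), $\|QA\|=\max_b|A_b|$ with $A_b=P_bAP_b$. The leaf found above is therefore accepted. Conversely, acceptance gives $|A_b|\ge1-3t$ for some $b$, and so $|A-A_b|^2\le6t$. Then $A-Y$ is within $C\sqrt t$ in operator norm of $A_b-QA_b$. That matrix has block $b$ as its range and eight singular values equal to $|A_b|$. The projector onto the top eight left singular vectors of $A-Y$ is thus within Frobenius distance $C\sqrt t\le\eta$ of $P_b$.

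One tree finds a given block with probability at least $1/2$. With probability at least $63/64$, $O(\log d)$ independent trees find every block and accept only accurate candidates. Remove duplicates as in Lemma C.2. ∎

*Proof of Theorem 2(a).* For bounded $n$, use [1, Theorem 1]. Otherwise apply Lemmas E.1 and D.1. By Lemma B.2, refinement costs $O(n^4\log n+n^4/\epsilon^2)$ signs. The failure probability is below $1/8$. ∎

## Appendix F. Lower bounds for one bit per copy

We use the van Trees argument [14] with the Haar prior, following its use for the vacuum orbit in [1, Appendix C].

Let $B\ge2$. Index by $c=(p,q)$ the $D=32B(B-1)\ge n^2$ pairs of axes in different input blocks. Let $\partial_c$ differentiate along $s\mapsto R\exp(s\,e_p\wedge e_q)$, and write $\nabla=(\partial_c)_c$. Along this curve the state is

$$
U_R\big(\cos(s/2)\,\Omega+\sin(s/2)\,t_c\big),\qquad t_c=\gamma_p\gamma_q\Omega .
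$$

By (F1), $\Omega$ and the $t_c$ are orthonormal. For $0\preceq M\preceq I$, put $\widetilde M=U_R^\dagger MU_R$ and $p_M=\langle\Omega|\widetilde M|\Omega\rangle$. Then

$$
\partial_cp_M=\operatorname{Re}\langle t_c|\widetilde M|\Omega\rangle,\qquad\partial_c^2p_M=\tfrac12\big(\langle t_c|\widetilde M|t_c\rangle-p_M\big). \tag{F.1}
$$

Bessel's inequality gives

$$
|\nabla p_M|^2\le\|\widetilde M\Omega\|^2-p_M^2\le p_M(1-p_M). \tag{F.2}
$$

**Lemma F.1 (Necessary information).** *For a learner with one-bit readout, let $P_R(y)$ be the law of its transcript given its private randomness, and put $S=\nabla\log P_R(y)$. For Haar-random $R$,*

$$
\mathbb E|S|^2\ge\frac{D^2}{32\epsilon^2}.
$$

*Proof.* For a fixed transcript, let $f(R)$ be the fidelity of the output with $U_R\Omega$. Applying (F.1) and (F.2) to the output projector gives

$$
|\nabla f|^2\le1-f,\qquad-\sum_c\partial_c^2f\ge\tfrac12\big(Df-(1-f)\big).
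$$

Choose a nondecreasing $C^1$ function $g$ that vanishes below $1-2\epsilon^2$, equals one above $1-\epsilon^2$, and has $g'\le2/\epsilon^2$. Put $\zeta=g(f)\nabla f$. Then $|\zeta|^2\le2\epsilon^2$ and

$$
-\sum_c\partial_c\zeta_c\ge\tfrac12g(f)\big(Df-(1-f)\big)-g'(f)(1-f).
$$

On success, $f\ge3/4$ and the right side is at least $(3D-1)/8$. On failure it is at least $-4$. Its expectation is therefore at least $7(3D-1)/64-1/2\ge D/4$.

Haar invariance gives $\int\partial_c\big(\sum_yP_R(y)\zeta_c\big)\,dR=0$. The derivative of $P_R(y)$ vanishes wherever $P_R(y)=0$. Summing over $c$ and averaging over the private randomness yields

$$
D/4\le\mathbb E\langle\zeta,S\rangle\le\big(2\epsilon^2\,\mathbb E|S|^2\big)^{1/2}.
$$

Squaring proves the claim. ∎

*Proof of Theorem 2(b).* Pad the learner to exactly $N$ measurements. The scores of successive bits are martingale differences. Hence $\mathbb E|S|^2=\sum_{j=1}^N\mathbb E\,\mathcal I_j$, where

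$$
\mathcal I_j=\frac{|\nabla p_M|^2}{p_M(1-p_M)}
$$

for the effect $M$ chosen at step $j$, with $\mathcal I_j=0$ if $p_M\in\{0,1\}$. By (F.2), $\mathcal I_j\le1$. Lemma F.1 gives $N\ge n^4/(32\epsilon^2)$. ∎

*Proof of Theorem 2(c).* For a quartic sign with mean $\mu=T(u_1,\dots,u_4)$, we have $(1-\mu^2)\mathcal I_j=|\nabla\mu|^2$. Since $\mathcal I_j\le1$, this gives $\mathcal I_j\le|\nabla\mu|^2+\mu^2$.

If the $u_i$ are chosen in advance, then $(R^{\mathsf T}u_i)_i$ is a uniformly random orthonormal four-frame. On such a frame, every fixed four-form $Z$ has mean square $|Z|^2/\binom d4$. For $\mu$, the relevant form has squared norm $14B$. For each $\partial_c\mu$, it has norm at most $C$ by Lemma A.1(d). Therefore

$$
\mathbb E\,\mathcal I_j\le\frac{14B+CD}{\binom d4}=O(n^{-2}).
$$

Lemma F.1 now gives $N=\Omega(n^6/\epsilon^2)$. ∎
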